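# Semiparametric Two-Step Estimation without Trimming: A Sharp Condition under Strong Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper shows that two-step estimators with a local polynomial first stage can be root-$n$ normal without trimming. The data are strong mixing at rate $j^{-\beta}$, the responses have $s$ moments, the $d$ regressors have $q$ moments, and the conditional means have $\nu$ derivatives with a square-integrable envelope. The condition is $1/\beta+4/s+d/q+(1-2/s)d/(2\nu)<1$. With a logistic-type kernel the law of the regressors is otherwise arbitrary, and with the normal kernel a bounded density is enough. The moment function must have bounded curvature in the first stage, and one twicing step is used if it is not orthogonal. If the inequality is strictly reversed, no estimator of the residual variance, trimmed or not, is uniformly root-$n$ consistent.

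## 1 Introduction

This paper gives a distribution theory for two-step estimators which keep every observation, however isolated. The regressors may have unbounded support and may include lagged responses.

The first stage is the local polynomial estimator (Stone (1977), Fan (1992)), whose order zero case is due to Nadaraya (1964) and Watson (1964). The leading second stage is the regression of residuals on residuals proposed by Robinson (1988). General theories of two-step estimation were given by Andrews (1994) and Newey (1994).

The usual argument asks the first stage to converge uniformly, faster than $n^{-1/4}$. For dependent data with unbounded support, Andrews (1995) and Hansen (2004, 2008) supply uniform rates on the set where the regressor density exceeds a threshold. The second stage must then be trimmed to that set. Hansen's results also need bounded joint densities and a mixing exponent which grows with $d$. Other kernel treatments likewise trim (Robinson (1988), Escanciano, Jacho-Chávez and Lewbel (2014)), weight by the density (Fan and Li (1999)), or bound it away from zero (Rothe and Firpo (2019)). With independent data, uniform rates can be avoided by sample splitting (Chernozhukov et al. (2018)) or by conditioning on the regressors (Cattaneo, Jansson and Newey (2018)). Neither argument applies directly to a strong mixing series with lagged responses.

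We ask what root-$n$ estimation really requires in this setting. For the class described in the abstract, the answer is

$$\frac1\beta+\frac4s+\frac dq+\frac{d}{2\nu}\left(1-\frac2s\right)<1. \tag{1}$$

The first two terms alone give the classical condition for a central limit theorem for squared errors. The third is the cost of unbounded support, and the fourth is the cost of smoothing. Under (1), untrimmed estimators with a smooth positive kernel and a smooth moment function are asymptotically normal, for any data-dependent bandwidth in an explicit range. When the left side exceeds one, no method is uniformly root-$n$ consistent for the residual variance or for the estimand of Robinson's regression. In that region the untrimmed variance estimator still attains the minimax exponent. We do not settle whether the root-$n$ rate is attainable at equality.

The proof makes no use of uniform convergence or exponential inequalities. We show that the rows and columns of the smoothing matrix lie very near a space of piecewise polynomials, and then bound the projection of the errors on that space for an arbitrary design.

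Several ideas are borrowed. The covering argument in Theorem 1 follows the distribution-free theory of Stone (1977) and Devroye and Krzyżak (1989). To control leverage we use the scatter equation of Kent and Tyler (1991), in the spirit of the reweighting of Cohen et al. (2015). The lower bound uses moment matching as in Wu and Yang (2016), a method applied to a related functional of independent discrete data by Zeng, Balakrishnan, Han and Kennedy (2024).

Section 2 contains the bounds for the first stage. Section 3 applies them to GMM. Section 4 treats Robinson's estimator and the lower bound. All proofs are collected in the Appendix.

## 2 Basic Results

Let $Z_i$ be a sequence of random vectors, and let $X_i\in R^d$ and $Y_i\in R$ be functions of $Z_i$. Set $m(x)=E(Y_i\mid X_i=x)$ and $e_i=Y_i-m(X_i)$. Let $g_x$ minimize

$$\sum_{j=1}^n K\left(\frac{X_j-x}{h}\right)\left(Y_j-g(X_j)\right)^2$$

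over polynomials $g$ of degree at most $p$. The fitted values are $\hat m_i=g_{X_i}(X_i)$. Our kernels are positive, so $\hat m_i$ is unique even when $g_{X_i}$ is not. Observation $i$ is included in its own fit.

We write $Y$, $e$, $m$ and $\hat m$ for the $n$-vectors with entries $Y_i$, $e_i$, $m(X_i)$ and $\hat m_i$. Then $\hat m=WY$, where the matrix $W$ depends on the regressors and on $h$. The symbol $\|\cdot\|$ denotes the Euclidean norm on $R^n$ or the operator norm. The bandwidth may depend on the data in any way, provided that

$$n^{-\gamma}\le h\le n^{-\gamma_0} \tag{2}$$

for constants $0<\gamma_0\le\gamma<1/d$.

**Assumption 1** *The bandwidth satisfies (2), and one of the following holds.*

*(a) $K$ is positive and infinitely differentiable, $K(u)\le Ce^{-c|u|}$ for some $c>0$, and $|\partial^kK|\le C_kK$ for every multi-index $k$.*

*(b) $K$ is the standard normal density, and either $p=0$ or $X_i$ has a density bounded by $B$.*

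Products of logistic densities satisfy (a).

**Assumption 2** *$Z_i$ is strictly stationary with strong mixing coefficients $\alpha_j\le Bj^{-\beta}$. In addition $E|Y_i|^s\le B$ and $E|X_i|^q\le B$. Here $\beta>1$, $s>2$, $q>0$ and $B$ are finite.*

**Assumption 3** *For an integer $1\le\nu\le p+1$, a version of $m$ is $\nu$ times continuously differentiable on $R^d$, and $EH(X_i)^2\le B$, where*

$$H(x)=\max_{|k|\le\nu}\ \sup_{|u|\le1}\left|\partial^km(x+u)\right|. \tag{3}$$

Like Assumption 4 of Hansen (2004), this lets the derivatives be large where observations are rare. Under Assumption 1(a) the regressors may be discrete, continuous, mixed or singular. No joint density is needed in either case.

Our first result is deterministic.

**Theorem 1** *Under Assumptions 1 and 3, there is $C<\infty$ such that for all values of $X_1,\dots,X_n$,*

$$\|W\|\le C,\qquad \|Wm-m\|^2\le Ch^{2\nu}\sum_{i=1}^nH(X_i)^2.$$

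To state the main result, fix $\epsilon>0$ and define

$$\kappa=\frac{1-2/s}{1+1/\beta+d/q}, \tag{4}$$

$$r_n=n^{-2\nu\gamma_0}+n^{-\kappa(1-\gamma d)+\epsilon}. \tag{5}$$

**Theorem 2** *Let Assumptions 1, 2 and 3 hold. Let $V_i$ be a real function of $Z_i$ with $E(V_i\mid X_i)=0$ and $E|V_i|^s\le B$. Then*

$$n^{-1}E\|\hat m-m\|^2\le Cr_n, \tag{6}$$

$$n^{-1}E\left|V'(\hat m-m)\right|\le Cr_n, \tag{7}$$

$$n^{-1}E\|W'V\|^2\le Cr_n. \tag{8}$$

*The constant $C$ depends only on $d,p,K,\beta,s,q,\nu,B,\gamma_0,\gamma$ and $\epsilon$.*

Inequality (7) takes the place of stochastic equicontinuity. It holds although $V$ and $\hat m$ come from the same observations, and one may take $V=e$. Applying the Cauchy–Schwarz inequality to (6) would give only $r_n^{1/2}$.

For small $\epsilon$ we have $r_n=o(n^{-1/2})$ whenever

$$\frac1{4\nu}<\gamma_0\le\gamma<\frac1d\left(1-\frac1{2\kappa}\right). \tag{9}$$

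Such exponents exist if and only if (1) holds.

Since (1) is strict, the term $1/\beta$ may be dropped for independent or geometrically mixing data. If instead $X_i$ and $Y_i$ have all moments, (1) becomes

$$\frac1\beta+\frac d{2\nu}<1.$$

Given enough smoothness, any $\beta>1$ then suffices in any dimension.

For the local linear estimator with $\nu=2$ and $d=1,2,3$, the last inequality reads $\beta>4/3$, $2$ and $4$. At the conventional bandwidth $n^{-1/(d+4)}$, condition (9) reads $\beta>5/3$, $3$ and $7$. At that bandwidth, and with bounded data, the uniform rates of Hansen (2004) require $\beta>17/4$, $8$ and $51/4$.

## 3 Two-Step Estimation

We now allow $Y_i$ to be a vector. Each component is smoothed by the same matrix $W$, and Assumptions 2 and 3 apply to each component.

Consider the average of a real function $\psi(z,\mu)$, with the first stage substituted for $\mu$. Let

$$D_i=\frac{\partial\psi}{\partial\mu}\left(Z_i,m(X_i)\right),\qquad a(x)=E(D_i\mid X_i=x).$$

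We call $\psi$ orthogonal if $a=0$. When it is not, we use the fitted values

$$\tilde m=\hat m+W'(Y-\hat m). \tag{10}$$

This is a form of twicing, a device studied for two-step estimators by Newey, Hsieh and Robins (2004). It has no new tuning parameter and does not depend on $\psi$.

**Assumption 4** *$\psi$ is twice continuously differentiable in $\mu$, with second derivatives bounded by $B$. Assumptions 2 and 3 also hold with $D_i$ and $a$ in place of $Y_i$ and $m$.*

**Theorem 3** *Let $\varphi_i=\psi(Z_i,m(X_i))+a(X_i)'e_i$. Under Assumptions 1–4,*

$$E\left|\frac1n\sum_{i=1}^n\psi(Z_i,\tilde m_i)-\frac1n\sum_{i=1}^n\varphi_i\right|\le Cr_n. \tag{11}$$

*If $\psi$ is orthogonal, (11) also holds with $\hat m_i$ in place of $\tilde m_i$.*

The term $a(X_i)'e_i$ is the adjustment derived by Newey (1994). We make no claim for $\hat m$ when $\psi$ is not orthogonal.

Next let $\psi(z,\theta,\mu)$ be a vector of moment functions, and let $\hat\theta$ minimize

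$$\left|\frac1n\sum_{i=1}^n\psi(Z_i,\theta,\tilde m_i)\right|^2$$

over a compact set $\Theta$. A fixed weight matrix can be absorbed into $\psi$. Subscripts on $\psi$ denote derivatives.

**Assumption 5** *(a) $E\psi(Z_i,\theta,m(X_i))$ has a unique zero $\theta_0$, which is interior to $\Theta$, and $\Gamma=E\psi_\theta(Z_i,\theta_0,m(X_i))$ has full column rank.*

*(b) $\psi$ is three times continuously differentiable in $(\theta,\mu)$, and $\psi_{\mu\mu}$ and $\psi_{\theta\mu\mu}$ are bounded. At $(z,\mu)=(Z_i,m(X_i))$, the variable $\sup_\theta\left(|\psi|+|\psi_\theta|+|\psi_\mu|^2+|\psi_{\theta\mu}|^2\right)$ has finite mean.*

*(c) Each component of $\psi(\cdot,\theta_0,\cdot)$ satisfies Assumption 4, and $E|\psi(Z_i,\theta_0,m(X_i))|^{s/2}<\infty$.*

**Theorem 4** *Under Assumptions 1, 2, 3, 5 and (9),*

$$\sqrt n(\hat\theta-\theta_0)\to_dN\left(0,(\Gamma'\Gamma)^{-1}\Gamma'\Omega\Gamma(\Gamma'\Gamma)^{-1}\right),$$

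*where $\Omega=\sum_{j=-\infty}^\infty E\varphi_0\varphi_j'$ and $\varphi_i$ is formed componentwise at $\theta_0$. If every component is orthogonal at $\theta_0$, the same holds with $\hat m$ in place of $\tilde m$.*

The framework of Andrews (1994, 1995) permits heterogeneous data and a wider class of moment functions, but its kernel results rely on trimming and on a smooth density. Chen and Christensen (2015) prove normality for functionals of series estimators, under the stronger dependence condition of absolute regularity.

## 4 Robinson's Estimator

Partition $Y_i=(Y_{1i},Y_{2i}')'$ with $Y_{1i}$ scalar, and partition $e_i$ and $\hat e_i=Y_i-\hat m_i$ in the same way. Suppose that $\Sigma=Ee_{2i}e_{2i}'$ is nonsingular. The estimator and its estimand are

$$\hat\theta=\left(\sum_{i=1}^n\hat e_{2i}\hat e_{2i}'\right)^{-1}\sum_{i=1}^n\hat e_{2i}\hat e_{1i},\qquad\theta_0=\Sigma^{-1}Ee_{2i}e_{1i}.$$

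In a partially linear model $\theta_0$ is the coefficient on $Y_{2i}$. We do not assume that model.

For scalar $Y_i$ we also consider $\sigma^2=Ee_i^2$ and $\hat\sigma^2=n^{-1}\sum_i\hat e_i^2$. Define $\rho$ by

$$\frac1\rho=\frac1\kappa+\frac d{2\nu}. \tag{12}$$

Then $\rho>1/2$ is equivalent to (1), and $\rho<1/2$ is equivalent to its strict reversal.

**Theorem 5** *Let Assumptions 1, 2 and 3 hold.*

*(a) Under (9), $\sqrt n(\hat\theta-\theta_0)\to_dN(0,\Sigma^{-1}\Omega\Sigma^{-1})$, where $\Omega$ is the long-run variance of $e_{2i}(e_{1i}-e_{2i}'\theta_0)$.*

*(b) If $h=n^{-\rho/(2\nu)}$, then for every $\epsilon>0$, with $C$ depending only on the quantities listed in Theorem 2,*

$$E|\hat\sigma^2-\sigma^2|\le C\left(n^{-1/2}+n^{-\rho+\epsilon}\right).$$

Let $\mathcal P$ be the class of laws which satisfy Assumptions 2 and 3 and under which $X_i$ has a density bounded by $B$. Part (b) is uniform over $\mathcal P$ for both types of kernel. The last result shows that the exponent $\rho$ cannot be improved.

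**Theorem 6** *Let $B$ be sufficiently large, depending on $d,\beta,s,q,\nu$. For every $\epsilon>0$,*

$$\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{P\in\mathcal P}P\left(|T_n-\sigma^2|>n^{-\rho-\epsilon}\right)\ge\frac12,$$

*where the infimum is over all estimators. The same bound holds for $\theta_0$, with $Y_{2i}$ scalar and $\Sigma\ge1$. If $1/\beta$ is replaced by zero in (4), both bounds hold over the independent sequences in $\mathcal P$.*

Thus, apart from the boundary case, no trimming rule can enlarge the range of $(\beta,s,q,\nu)$ in which $\sigma^2$ is uniformly estimable at rate $n^{-1/2}$.

Two features of the class matter here. First, the derivatives are bounded in mean square. For independent data with bounded Hölder norms and a regular design, higher order methods reach the root-$n$ rate for $\nu>d/4$; see Robins, Tchetgen Tchetgen, Li and van der Vaart (2009). Second, the estimands are averages over the whole population. If the partially linear model is imposed, discarding a fixed region leaves the estimand unchanged, and Theorem 6 makes no statement about that submodel.

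## 5 Appendix

Throughout, $n\ge3$, and $C$ and $c$ are positive constants which may change between lines. Both types of kernel satisfy

$$K(u)\le Ce^{-c|u|},\qquad\inf_{|u|\le\sqrt d}K(u)>0,\qquad\sup_{|v|\le\sqrt d}|\partial^kK(u+v)|\le C_kK(u)^{1/2}. \tag{13}$$

Under Assumption 1(a) the last bound holds because $\log K$ is Lipschitz and $K$ is bounded. For the normal kernel its left side is at most a polynomial in $|u|$ times $\exp(-|u|^2/2+\sqrt d|u|)$.

Put $K_j(x)=K((X_j-x)/h)$. Define the inner product $\langle u,v\rangle_x=\sum_jK_j(x)u_jv_j$ on $R^n$, with norm $\|\cdot\|_x$. Let $\mathcal G$ be the space of vectors $(g(X_j))_{j\le n}$ with $g$ a polynomial of degree at most $p$. Let $T_x$ be the projection on $\mathcal G$ which is orthogonal for $\langle\cdot,\cdot\rangle_x$. Then

$$(Wv)_i=(T_{X_i}v)_i .$$

In particular $Wv=v$ for $v\in\mathcal G$.

**Proof of Theorem 1.** Partition $R^d$ into cubes of side $h$. In each cube $R$ which contains an observation, choose one and call it $x_R$.

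Restrict the vectors of $\mathcal G$ to the indices with $X_i\in R$, and let $\ell_i$ be the diagonal entries of the Euclidean projection on this restricted space. Then $\sum_{X_i\in R}\ell_i\le\binom{p+d}{d}$, and $u_i^2\le\ell_i\sum_{X_j\in R}u_j^2$ for every $u\in\mathcal G$. Taking $u=T_{X_i}v$ and using (13),

$$(Wv)_i^2\le C\ell_i\|T_{X_i}v\|_{X_i}^2\le C\ell_i\|v\|_{X_i}^2 .$$

Hence

$$\sum_{X_i\in R}(Wv)_i^2\le C\sum_{j=1}^ne^{-c|X_j-x_R|/h}v_j^2. \tag{14}$$

Since $\sum_Re^{-c|y-x_R|/h}\le C$ for every $y$, summing over $R$ gives $\|W\|\le C$.

For the bias, fix $R$. Let $g$ be the Taylor polynomial of $m$ at $x_R$ of degree $\nu-1\le p$, and set $v_j=m(X_j)-g(X_j)$. Then $Wm-m=Wv-v$. So $\sum_{X_i\in R}(Wm-m)_i^2$ is also bounded by the right side of (14), with a larger $C$. By (3),

$$|v_j|\le C|X_j-x_R|^\nu\left(H(X_j)+H(x_R)1(|X_j-x_R|>1)\right).$$

Using $t^{2\nu}e^{-ct/h}\le Ch^{2\nu}e^{-ct/(2h)}$, we obtain

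$$\sum_{X_i\in R}(Wm-m)_i^2\le Ch^{2\nu}\left(\sum_{j=1}^ne^{-c|X_j-x_R|/(2h)}H(X_j)^2+ne^{-c/(2h)}H(x_R)^2\right).$$

By (2), $ne^{-c/(2h)}\le C$. The points $x_R$ are distinct observations, so summing over $R$ gives the second bound. ■

**Proof of Theorem 2.** We first construct a subspace of $R^n$ which does not depend on $h$. Let

$$\pi=n^{-(1-\gamma d)/(1+1/\beta+d/q)},\qquad\eta=n^{-\epsilon/d}.$$

Partition $R^d$ into cubes of side $\eta n^{-\gamma}$, which is at most $\eta h$. Call such a cube a *cell* if it meets the ball $\{|x|\le\pi^{-1/q}\}$. Write $x_Q$ for the center of the cell $Q$. The number $N$ of cells is at most $C\pi^{-d/q}n^{\gamma d+\epsilon}$, so

$$n\pi+N\pi^{-1/\beta}\le Cn^{1+\epsilon}\pi. \tag{15}$$

Under Assumption 1(a), call every cell which contains an observation *regular*. Under Assumption 1(b), call $Q$ regular if

$$\sum_{X_i\in Q}g(X_i)^2\ge n^{-c_0}|g|_Q^2 \tag{16}$$

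for all polynomials $g$ of degree at most $p$. Here $|g|_Q$ is the Euclidean norm of the coefficients of $g$ in powers of $x-x_Q$. The constant $c_0\ge0$ is chosen in the proof of (20). Call an index $i$ *exceptional* if $X_i$ is in no regular cell, and let $n_0$ be the number of such indices.

Fix an integer $M\ge2d/\epsilon$. Let $\Pi_Q$ be the Euclidean projection on the space of vectors

$$\left(\{g(X_i)+b\,m(X_i)\}1(X_i\in Q)\right)_{i\le n},$$

where $b$ is real and $g$ is a polynomial of degree at most $p+M$. Let $\Pi$ be the sum of the $\Pi_Q$ over regular cells, plus the coordinate projection on the exceptional indices. These terms act on disjoint sets of coordinates. Thus $\Pi$ is an orthogonal projection, and $\Pi m=m$.

We will establish four bounds:

$$\|W(I-\Pi)\|\le C/n, \tag{17}$$

$$\|(I-\Pi)W\|\le C/n, \tag{18}$$

$$E\sum_Q\|\Pi_QU\|^2\le Cn^{1+\epsilon}\pi, \tag{19}$$

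$$En_0\le Cn^{1+\epsilon}\pi. \tag{20}$$

In (19) the sum is over all cells, and $U_i$ is any function of $Z_i$ with $|U_i|\le1$ and $E(U_i\mid X_i)=0$.

These bounds imply the theorem. Let $b=\pi^{-1/s}$ and

$$\bar V_i=V_i1(|V_i|\le b)-E\left(V_i1(|V_i|\le b)\mid X_i\right).$$

Then $|\bar V_i|\le2b$ and $E(V_i-\bar V_i)^2\le Bb^{2-s}$. By (19) and (20),

$$E\|\Pi V\|^2\le Cb^2n^{1+\epsilon}\pi+Cnb^{2-s}\le Cn^{1+\epsilon}\pi^{1-2/s}\le Cnr_n. \tag{21}$$

The same holds for $e$. Now

$$\hat m-m=(Wm-m)+W\Pi e+W(I-\Pi)e,$$

so (6) follows from Theorem 1, (17), (21) and $nr_n\ge1$. Since $\Pi m=m$, (18) gives

$$|V'(\hat m-m)|\le\|\Pi V\|\,\|\hat m-m\|+Cn^{-1}\|V\|\,\|Y\|.$$

Taking expectations and using (6) and (21) yields (7). Finally, $\|W'V\|\le C\|\Pi V\|+Cn^{-1}\|V\|$ by Theorem 1 and (18), which yields (8).

We now prove (17)–(20) in turn.

*Proof of (17):* Fix $i$. The functional $u\mapsto u_i$ on $\mathcal G$ has norm at most $K(0)^{-1/2}$ with respect to $\|\cdot\|_{X_i}$. Its representer is given by a polynomial $g$ of degree at most $p$, so

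$$W_{ij}=K_j(X_i)g(X_j),\qquad\sum_jK_j(X_i)g(X_j)^2\le1/K(0).$$

On each regular cell $Q$, replace the function $y\mapsto K((y-X_i)/h)$ by its Taylor polynomial of degree $M$ at $x_Q$. Leave the exceptional entries of the row unchanged. The new row lies in the range of $\Pi$. By (13), its $j$th entry differs from $W_{ij}$ by at most

$$C\eta^{M+1}K_j(X_i)^{1/2}|g(X_j)|.$$

Every row of $W$ is therefore within Euclidean distance $C\eta^{M+1}$ of the range of $\Pi$. Hence $\|W(I-\Pi)\|\le C\sqrt n\,\eta^{M+1}$, and $\eta^{M+1}\le n^{-2}$.

*Proof of (18):* Fix a regular cell $Q$. Write $\nabla^k=h^{|k|}\partial_x^k$, and let $\Lambda=C(\log n)^{M+1}\ge1$. We claim that for $x\in Q$, $|k|\le M+1$ and $w\in\mathcal G$,

$$\sum_j\frac{(\nabla^kK_j(x))^2}{K_j(x)}w_j^2\le\Lambda^2\|w\|_x^2. \tag{22}$$

This is immediate under Assumption 1(a). For the normal kernel put $t_j=|X_j-x|/h$, so that

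$$|\nabla^kK_j(x)|\le C(1+t_j)^{M+1}K_j(x).$$

The terms with $t_j\le\log n$ obey the required bound. For the others, write $w_j=g(X_j)$. By (16) and (13),

$$w_j^2\le C(1+t_j)^{2p}|g|_Q^2\le Cn^{c_0}(1+t_j)^{2p}\|w\|_x^2.$$

Their total contribution is at most

$$Cn^{c_0+1}\sup_{t>\log n}\left\{(1+t)^{2p+2M+2}e^{-t^2/2}\right\}\|w\|_x^2\le C\|w\|_x^2.$$

This proves (22).

Fix $v\in R^n$ and let $u(x)=T_xv$. This is a smooth function of $x$ with values in $\mathcal G$, because $\langle\cdot,\cdot\rangle_x$ is smooth in $x$ and positive definite. Differentiate the normal equations $\langle u(x),w\rangle_x=\langle v,w\rangle_x$ for fixed $w\in\mathcal G$:

$$\langle\nabla^ku,w\rangle_x=\sum_j(\nabla^kK_j)v_jw_j-\sum_{0\ne l\le k}\binom kl\sum_j(\nabla^lK_j)(\nabla^{k-l}u_j)w_j.$$

Take $w=\nabla^ku(x)$. The Cauchy–Schwarz inequality and (22) give

$$\|\nabla^ku\|_x\le C\Lambda\Big(\|v\|_x+\sum_{0\ne l\le k}\|\nabla^{k-l}u\|_x\Big).$$

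Since $\|u\|_x\le\|v\|_x\le C\|v\|$, induction shows that $\|\nabla^ku\|_x\le C\Lambda^{|k|}\|v\|$ for $|k|\le M+1$. If $X_i\in Q$ then $K_i(x)\ge c$ on $Q$, so the coordinate $\nabla^ku_i(x)$ obeys the same bound. By Taylor's theorem,

$$\Big|(Wv)_i-\sum_{|k|\le M}\frac{(X_i-x_Q)^k}{k!}\,\partial^ku_i(x_Q)\Big|\le C(\eta\Lambda)^{M+1}\|v\|.$$

Each vector $\partial^ku(x_Q)$ belongs to $\mathcal G$. The sum is therefore a polynomial in $X_i$ of degree at most $p+M$, and it is the same polynomial for all $X_i\in Q$. It follows that

$$\|(I-\Pi)Wv\|\le C\sqrt n(\eta\Lambda)^{M+1}\|v\|\le C\|v\|/n.$$

*Proof of (19):* For a cell $Q$, let $z_i\in R^J$ list the functions which span the range of $\Pi_Q$, evaluated at $X_i$. We use only that $z_i$ is a bounded function of $X_i$ which vanishes off $Q$, and that $J$ is fixed.

Let $t_0=\pi/N$, and call the numbers $t_0,2t_0,4t_0,\dots$ *levels*. Fix $\lambda>0$. For each cell $Q$ and level $t$, let $A$ minimize

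$$E\log(1+z_i'Az_i)+\lambda\operatorname{tr}A-t\log\det A$$

over positive definite matrices. The first term is continuous and nonnegative. The rest tends to infinity when an eigenvalue of $A$ tends to zero or infinity. A minimizer therefore exists, and it is not random. Put

$$y_i=A^{1/2}z_i,\qquad\phi_i=\frac{y_i}{(1+|y_i|^2)^{1/2}}.$$

Multiplying the first order condition on both sides by $A^{1/2}$, and then taking the trace, gives

$$E\phi_i\phi_i'+\lambda A=tI,\qquad E|\phi_i|^2\le Jt. \tag{23}$$

Define

$$\xi(Q,t)=\sum_{i=1}^n\frac{y_iU_i}{1+|y_i|^2},\qquad\Delta(Q,t)=\sum_{i=1}^n\left(\phi_i\phi_i'-E\phi_i\phi_i'\right).$$

Both have mean zero. We write $|\Delta|$ for the Frobenius norm.

We first bound their variances, summed over cells. Fix $t$, and let $S_i$ be the vector obtained by stacking, over all cells, either the $y_iU_i/(1+|y_i|^2)$ or the $\phi_i\phi_i'$. At most one cell contributes, so $|S_i|\le1$. By (23), $E|S_i|^2\le JNt$.

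Dehling and Philipp (1982, Lemma 2.2) show the following. If $S$ and $S^*$ take values in the unit ball of a separable Hilbert space, then $|E\langle S,S^*\rangle-\langle ES,ES^*\rangle|$ is at most an absolute constant times the strong mixing coefficient between them. Combining this with the Cauchy–Schwarz inequality,

$$\left|ES_0'S_j-|ES_0|^2\right|\le C\min\{Nt,(1+j)^{-\beta}\}.$$

Since $\beta>1$, the sum over $j\ge0$ is at most $C(Nt)^{1-1/\beta}$. Therefore

$$E\sum_t\sum_Q\frac{|\xi(Q,t)|^2+|\Delta(Q,t)|^2}{nt}\le CN\sum_t(Nt)^{-1/\beta}\le CN\pi^{-1/\beta}. \tag{24}$$

Next we select a level in each cell. Let $t_Q$ be the smallest level with $|\Delta(Q,t)|\le nt/2$. As $|\Delta|\le2n$ and $t_0\le1$, we have $t_Q\le8$. If $t_Q>t_0$, the level $t=t_Q/2$ satisfies $nt<4|\Delta(Q,t)|^2/(nt)$. In either case

$$nt_Q\le nt_0+8\sum_t\frac{|\Delta(Q,t)|^2}{nt}.$$

By (24) and (15),

$$E\sum_Qnt_Q\le Cn^{1+\epsilon}\pi. \tag{25}$$

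At the level $t=t_Q$, the inequality $y_iy_i'\ge\phi_i\phi_i'$ and (23) give

$$\sum_iy_iy_i'+n\lambda A\ge ntI+\Delta\ge\frac{nt}2I,\qquad\sum_i|\phi_i|^2\le2Jnt. \tag{26}$$

For $\vartheta\in R^J$ let $F_\lambda(\vartheta)=\sum_i(\vartheta'z_i)^2+n\lambda|\vartheta|^2$. The first part of (26) says that $F_\lambda(\vartheta)\ge(nt_Q/2)|A^{-1/2}\vartheta|^2$. Because $1=(1+|y_i|^2)^{-1}+|\phi_i|^2$,

$$\sum_i\vartheta'z_iU_i=(A^{-1/2}\vartheta)'\xi(Q,t_Q)+\sum_i\vartheta'z_i|\phi_i|^2U_i.$$

Apply the Cauchy–Schwarz inequality to each term, using $|\phi_i|\le1$ and the second part of (26). This yields

$$\sup_{\vartheta\ne0}\frac{\left(\sum_i\vartheta'z_iU_i\right)^2}{F_\lambda(\vartheta)}\le\frac{4|\xi(Q,t_Q)|^2}{nt_Q}+4Jnt_Q.$$

By (24), (25) and (15), the sum of the right side over cells has expectation at most $Cn^{1+\epsilon}\pi$, where $C$ does not depend on $\lambda$. As $\lambda\downarrow0$ the left side increases to $\|\Pi_QU\|^2$. Monotone convergence gives (19).

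*Proof of (20):* By Markov's inequality, the expected number of observations outside all cells is at most $Bn\pi$. Under Assumption 1(a), or if $p=0$, every cell which contains an observation is regular, and (20) follows.

It remains to treat the normal kernel with $p\ge1$ and a bounded density. Repeat the construction in the proof of (19), now taking $z_i$ to be the monomials in $X_i-x_Q$ of degree at most $p$, multiplied by $1(X_i\in Q)$.

The Remez inequality of Brudnyi and Ganzburg (1973) states that

$$\sup_{[-1,1]^d}|g|\le C\operatorname{vol}(S)^{-p}\sup_S|g|$$

for polynomials $g$ of degree at most $p$ and sets $S\subset[-1,1]^d$ of positive volume. Thus, for every unit vector $\vartheta$ and every $\zeta>0$,

$$P\left(X_i\in Q,\ |\vartheta'z_i|\le\zeta\right)\le C\zeta^{1/p}.$$

Let $\zeta$ be a fixed negative power of $n$ for which the right side is at most $t_0^2$. Take $\lambda=t_0\zeta^2/4$, and choose $c_0\ge0$ so that $n^{-c_0}\le n\lambda$.

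At the level $t_Q$, (26) gives

$$\sum_iz_iz_i'+n\lambda I\ge\frac{nt_0}2A^{-1}.$$

If $\|A\|\le\zeta^{-2}$, then $\sum_iz_iz_i'\ge n\lambda I$ and $Q$ is regular.

Suppose instead that $\|A\|>\zeta^{-2}$. For each level let $\vartheta(Q,t)$ be a unit eigenvector for the largest eigenvalue of the corresponding $A$. Each observation in $Q$ satisfies either $|\vartheta(Q,t_Q)'z_i|\le\zeta$ or $|y_i|\ge1$. In the second case $|\phi_i|^2\ge1/2$. By (26), the number of observations in $Q$ is then at most

$$4Jnt_Q+\sum_{t\le8}\sum_{i=1}^n1\left(X_i\in Q,\ |\vartheta(Q,t)'z_i|\le\zeta\right).$$

The vectors $\vartheta(Q,t)$ are not random, and there are at most $8/t_0$ levels $t\le8$. Summed over cells, the double sum has expectation at most $8nNt_0=8n\pi$. Together with (25) this proves (20), and hence the theorem. ■

**Proof of Theorem 3.** The linear terms below separate over the components of $Y_i$, so we write the proof for scalar $Y_i$. Let $\delta=\hat m-m$. By (10),

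$$\tilde m-m=\delta+W'(e-\delta).$$

Theorem 1, (6) and (8) give $E\|\tilde m-m\|^2\le Cnr_n$. By Taylor's theorem,

$$\Big|\sum_i\psi(Z_i,\tilde m_i)-\sum_i\psi(Z_i,m(X_i))-D'(\tilde m-m)\Big|\le C\|\tilde m-m\|^2.$$

Writing $a$ for the vector with entries $a(X_i)$, we have the identity

$$D'(\tilde m-m)-a'e=(D-a)'\delta+(WD-a)'e-(WD-a)'\delta.$$

Each term on the right has expected absolute value at most $Cnr_n$. For the first, use (7) with $V=D-a$. For the second, use (7) with response $D$ and $V=e$. For the third, use (6) for both responses. This proves (11).

If $a=0$, the same expansion at $\hat m$ leaves only $D'\delta$ and a remainder bounded by $C\|\delta\|^2$. These are covered by (7) and (6). ■

**Proof of Theorem 4.** By (9) we may choose $\epsilon$ so that $r_n=o(n^{-1/2})$. Let

$$\hat\Psi(\theta)=n^{-1}\sum_i\psi(Z_i,\theta,\tilde m_i),\qquad\Psi(\theta)=E\psi(Z_i,\theta,m(X_i)).$$

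We have $\|\tilde m-m\|^2=o_p(n)$. By Assumption 5(b), a Taylor expansion in $\mu$ and the Cauchy–Schwarz inequality, replacing $\tilde m_i$ by $m(X_i)$ changes $\hat\Psi$ and its derivative by $o_p(1)$, uniformly on $\Theta$. The uniform ergodic theorem then shows that both converge uniformly in probability to $\Psi$ and its derivative. By Assumption 5(a), $\hat\theta\to_p\theta_0$.

With probability tending to one, $\hat\theta$ is interior and satisfies $\hat\Psi_\theta(\hat\theta)'\hat\Psi(\hat\theta)=0$. Expanding $\hat\Psi$ about $\theta_0$,

$$\sqrt n(\hat\theta-\theta_0)=-\left((\Gamma'\Gamma)^{-1}\Gamma'+o_p(1)\right)\sqrt n\,\hat\Psi(\theta_0).$$

By Theorem 3, $\sqrt n\,\hat\Psi(\theta_0)=n^{-1/2}\sum_i\varphi_i+o_p(1)$.

The central limit theorem of Ibragimov (1962) applies to a centered stationary sequence with $t>2$ moments and $\sum_j\alpha_j^{1-2/t}<\infty$. The variables $\varphi_i$ are centered and have $s/2$ moments. Condition (9) implies (1), and hence $\beta(1-4/s)>1$. So $n^{-1/2}\sum_i\varphi_i\to_dN(0,\Omega)$. The proof for $\hat m$ in the orthogonal case is the same. ■

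**Proof of Theorem 5.** Since $\hat e_i=e_i-(\hat m_i-m(X_i))$, inequalities (6) and (7) give

$$E\Big|\frac1n\sum_i\hat e_i\hat e_i'-\frac1n\sum_ie_ie_i'\Big|\le Cr_n. \tag{27}$$

Under (9) this is $o(n^{-1/2})$ for small $\epsilon$. Part (a) follows from the ergodic theorem and the central limit theorem just stated.

For part (b), take $\gamma_0=\gamma=\rho/(2\nu)$. By (12), $\gamma<1/d$ and $\kappa(1-\gamma d)=\rho$. Thus $r_n\le2n^{-\rho+\epsilon}$, and by (27) it remains to bound the error of $n^{-1}\sum_ie_i^2$.

Choose $t$ with

$$\max\{0,\,1-1/\beta-d/q\}<2/t<1-1/\beta.$$

For a real function $U_i$ of $Z_i$, Davydov's inequality states that $|\operatorname{Cov}(U_0,U_j)|\le C\alpha_j^{1-2/t}(E|U_0|^t)^{2/t}$. As $\beta(1-2/t)>1$, the sample mean of $U_i$ has standard deviation at most $Cn^{-1/2}(E|U_0|^t)^{1/t}$.

If $t\le s/2$, take $U_i=e_i^2$ to get the bound $Cn^{-1/2}$. Otherwise take $U_i=e_i^21(|e_i|\le b)$, where $b^{s(1-1/t)}=n^{1/2}$. Then

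$$E\Big|\frac1n\sum_ie_i^2-\sigma^2\Big|\le Cn^{-1/2}b^{2-s/t}+Cb^{2-s}\le Cn^{-(1-2/s)/(2-2/t)}\le Cn^{-\kappa}.$$

Since $\kappa>\rho$, part (b) follows. ■

**Proof of Theorem 6.** We construct two priors on $\mathcal P$ which separate $\sigma^2$ and cannot be distinguished. Fix $\rho'$ with $\rho<\rho'<\min\{\rho+\epsilon,\kappa\}$. In this proof let $\delta=n^{-\rho'}$, define $\pi$ by $\pi^{1-2/s}=\delta$, and set

$$b=\pi^{-1/s},\qquad L=\pi^{-1/\beta},\qquad w=\delta^{1/(2\nu)},\qquad N=\lceil\pi^{-1/q}/w\rceil^d.$$

Then $\pi b^2=\delta$. Also $n/L\to\infty$, because $\rho'<\kappa<1-2/s$ and $\beta>1$. By (12),

$$\omega\equiv\frac{2n\pi}{LN}\le2n\pi^{1+1/\beta+d/q}w^d=2n^{1-\rho'/\rho}. \tag{28}$$

*The processes.* Divide the cube $[3,3+wN^{1/d}]^d$ into $N$ cubes of side $w$. Let $Q_k$ be the concentric cube of side $w/2$ inside the $k$th of them.

Take parameters $u_k=(u_k^+,u_k^-)\in[1/4,1/2]^2$ for $k\le N$. Let $G_u$ be the measure which gives mass one to a symbol $*$, and spreads mass $\pi u_k^\pm/N$ uniformly on $Q_k\times\{\pm b\}$. Its total mass $|G_u|$ lies in $[1,1+\pi]$. Put $\bar G_u=G_u/|G_u|$.

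Let $S_i$ be the stationary Markov chain which at each date is redrawn from $\bar G_u$ with probability $1/L$, and otherwise stays where it is. If $S_i\ne*$, set $(X_i,Y_i)=S_i$. If $S_i=*$, set $Y_i=0$ and draw $X_i$ independently from the uniform law on $[0,1]^d$.

We check that this law belongs to $\mathcal P$. The conditional law of $S_j$ given $S_0$ is a mixture of the point mass at $S_0$, with weight $(1-1/L)^j$, and of $\bar G_u$. The expected total variation distance between that point mass and $\bar G_u$ is at most $2\pi$. By the Markov property,

$$\alpha_j\le2\pi e^{-j/L}=2j^{-\beta}(j/L)^\beta e^{-j/L}\le Cj^{-\beta}.$$

Next, $E|Y_i|^s\le\pi b^s=1$ and $E|X_i|^q\le C$, and the density of $X_i$ is at most $2^d$.

The conditional mean is zero on $[0,1]^d$, and on each $Q_k$ it is a constant of size at most $b$. Extend these constants by rescaled copies of one smooth bump function, supported inside the cubes of side $w$. Then $H=0$ on $[0,1]^d$ and $H\le Cbw^{-\nu}$ everywhere. Hence

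$$EH(X_i)^2\le C\pi b^2w^{-2\nu}=C.$$

So the law is in $\mathcal P$ for large $B$. Its residual variance is

$$\sigma^2=\frac{\delta}{|G_u|}\cdot\frac1N\sum_{k=1}^NF(u_k),\qquad F(u^+,u^-)=\frac{4u^+u^-}{u^++u^-}. \tag{29}$$

*The priors.* The number $N$ grows polynomially in $n$. By (28) we can fix an integer $M$ with $N\omega^{M+1}\to0$.

The function $F$ is not a polynomial on $[1/4,1/2]^2$. By the Hahn–Banach and Riesz theorems, some finite signed measure on this square annihilates all polynomials of degree at most $M$, but not $F$. Its positive and negative parts have equal mass. Normalizing them gives probability measures $\Lambda_0$ and $\Lambda_1$ with equal moments up to degree $M$, under which $F$ has different means $F_0$ and $F_1$.

Under prior $l\in\{0,1\}$, draw the $u_k$ independently from $\Lambda_l$. Since $N\to\infty$ and $\pi\to0$, (29) gives

$$\sigma^2/\delta\to_pF_l. \tag{30}$$

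*The distance between the mixtures.* Consider a Poisson process with intensity $(2n/L)G_u$. Given their number, its points in random order are independent draws from $\bar G_u$. Generating $S_1,\dots,S_n$ uses one initial draw and a Binomial$(n-1,1/L)$ number of redraws, at dates whose law does not depend on $u$. Since $n/L\to\infty$, the Poisson process supplies enough draws with probability tending to one, uniformly in $u$. It is therefore enough to compare the laws of the Poisson process under the two priors.

The count at $*$, and the locations within each $Q_k$ given the counts, have laws which do not depend on $u$. Under either prior the $N$ pairs of counts in $Q_k\times\{\pm b\}$ are independent. Under prior $l$, a pair equals $(i,j)$ with probability

$$\int e^{-\omega(u^++u^-)}\frac{(\omega u^+)^i(\omega u^-)^j}{i!\,j!}\,d\Lambda_l.$$

Expand the exponential. Terms of total degree at most $M$ agree under the two priors. Summed over $(i,j)$, the terms of degree $r$ have total absolute value at most $(2\omega)^r/r!$. The total variation distance between the two laws of the Poisson process is thus at most

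$$N\sum_{r>M}\frac{(2\omega)^r}{r!}\le CN\omega^{M+1}\to0.$$

So the distance between the two laws of the sample also tends to zero.

Suppose that along a subsequence some estimator satisfied

$$\sup_{P\in\mathcal P}P\left(|T_n-\sigma^2|>n^{-\rho-\epsilon}\right)\le1/2-c$$

with $c>0$. Choose between the priors according to whether $T_n/\delta$ is nearer to $F_0$ or to $F_1$. Since $n^{-\rho-\epsilon}=o(\delta)$, (30) shows that the two error probabilities sum to at most $1-2c+o(1)$. This contradicts the convergence in total variation, and proves the bound for $\sigma^2$.

For $\theta_0$, take $Y_{1i}=Y_i$ and let $Y_{2i}$ be $Y_i$ plus an independent random sign. Then $\Sigma=1+\sigma^2$ and $\theta_0=\sigma^2/(1+\sigma^2)$. So (30) holds for $\theta_0$, and the same argument applies.

Finally, if $1/\beta$ is replaced by zero then $L=1$. The observations are then independent, and the rest of the proof is unchanged. ■
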